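\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\md}[1]{\|#1\|_{\mathrm{md}}}
\newcommand{\cx}{\le_{\mathrm{cx}}}

\begin{document}

\title{Sharp Generalization Bounds for\\ Multi-distance Support Matrix Machines}
\author{Claude}
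\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-distance support matrix machine (MDSMM) of Ye and Han classifies a matrix through its rows and columns. Their main theorem bounds the generalization gap by $2\rho BD\sqrt{(R_1+R_2)/N}$ plus a confidence term. In this paper, we show that this statement is false and determine the correct bound. Let $k$ be the effective number of rows and columns. For monotone Lipschitz losses, including the hinge loss of MDSMM, the worst-case expected gap equals
\[
(1+o(1))\,\rho BD\sqrt{2(R_1+R_2)\ln k/N}
\]
whenever $1\ll\ln k\ll N$, and no learning algorithm has an asymptotically smaller worst-case excess hinge risk. This is half of what symmetrization and the known Rademacher estimates give. For arbitrary Lipschitz losses the same formula holds when $N$ is large compared with an explicit threshold, and within a factor $\sqrt2$ otherwise. We also give a second-moment condition under which the logarithm disappears and, for monotone losses, the originally claimed term is halved. All upper bounds are non-asymptotic. They rest on a contraction inequality for Poisson multipliers, which replaces symmetrization.

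\medskip\noindent\textbf{Keywords} Multi-distance support matrix machine $\cdot$ Generalization bounds $\cdot$ Contraction inequality $\cdot$ Minimax risk
\end{abstract}

\section{Introduction}

Images and multichannel signals come as matrices, and a classifier that flattens them ignores how their entries are arranged. Several variants of the support vector machine (SVM) keep this information. \citet{Wolf} restricted the rank of the regression matrix, and \citet{Luo} penalized its nuclear norm. \citet{YH} proposed the multi-distance support matrix machine (MDSMM), which learns a weight for each row and column along with the regression matrix. Their main theorem is a generalization bound that depends only on the largest row and column norms of the data.

Bounds of this type are usually proved by symmetrization, contraction and an estimate of Rademacher complexity \citep{LT,BM,SSBD}. \citet{KST} gave such estimates for many norm constraints. \citet{MP} treated overlapping groups of features, at a cost logarithmic in the effective number of groups, and \citet{MPR} showed that only a weak variance needs to multiply the logarithm. \citet{Minsker} and \citet{Tropp} proved matrix inequalities with an effective dimension.

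Symmetrization costs a factor 2 in the resulting generalization bounds. \citet{Kashlak} traded this factor for a Wasserstein measure of asymmetry. \citet{KC} used the convex order to avoid it for centered multipliers under a tail envelope.

In this work we determine the generalization gap of MDSMM, including its leading constant. We first show that the theorem of Ye and Han fails without a logarithmic factor. We then compare the empirical process of the losses directly with a linear Poisson process. For monotone losses this comparison loses only a factor $1+O(N^{-1/2})$, in every dimension. A Gaussian smoothing step extends the sharp constant to all Lipschitz losses for large samples. Finally, we prove a lower bound with the same constant for every learning algorithm. Hence empirical risk minimization over the MDSMM class is asymptotically minimax.

Section~\ref{s2} describes the model and the earlier bounds. Section~\ref{s3} states the upper bounds, and Sect.~\ref{s4} shows that they are sharp. We conclude in Sect.~\ref{s5}. The longer proofs are in the Appendix.

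\section{Description}\label{s2}

We fix the notation, recall the result to be improved, and identify the norm that governs the problem.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_p$ for the induced matrix norms, and $\circ$ for the Hadamard product. Thus $\|\X\circ\X\|_1$ and $\|\X\circ\X\|_\infty$ are the largest squared norms of a column and of a row of $\X\in\R^{m\times n}$. We put $[u]_+=\max\{u,0\}$.

For integrable random variables, $U\cx V$ means that $\E f(U)\le\E f(V)$ for every convex $f$. Equivalently, $\E U=\E V$ and $\E[U-t]_+\le\E[V-t]_+$ for all $t$.

\subsection{Problem Formulation and Related Works}

Let $\cD$ be a distribution of $(\X,y)\in\R^{m\times n}\times\{\pm1\}$ such that almost surely
\begin{equation}\label{data}
\|\X\circ\X\|_1\le R_1,\qquad \|\X\circ\X\|_\infty\le R_2,\qquad \|\X\|\le R .
\end{equation}
The third condition is not an extra assumption, since the first two imply it with $R^2=\min\{nR_1,mR_2\}$. After lowering redundant parameters, we may and do assume
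\begin{equation}\label{normal}
0<\max\{R_1,R_2\}\le R^2\le\min\{nR_1,mR_2\}.
\end{equation}
We define the radius $r$ and the effective number $k$ of rows and columns by
\[
r=\sqrt{R_1+R_2},\qquad k=\frac{2R^2}{R_1+R_2}.
\]
By \eqref{normal}, $1\le k\le 2mn/(m+n)\le(m+n)/2$.

The multi-distance $\mathbf d_2(\X,\Z)\in\R^{m+n}$ lists the $m$ inner products of corresponding rows of $\X$ and $\Z$, followed by the $n$ inner products of corresponding columns. The hypothesis class of MDSMM is
\[
\cH_p=\{\X\mapsto\w^\top\mathbf d_2(\X,\Z):\ \|\w\|\le B,\ \|\Z\|\le D\}.
\]
Throughout, the loss $\Phi(a,y)$ is $\rho$-Lipschitz in $a$. We call it \emph{monotone} if, for each $y$, it is nondecreasing or nonincreasing in $a$. The hinge, logistic, ramp and sigmoid losses are monotone. Let $L_\cD(h)=\E\,\Phi(h(\X),y)$, and let $L_\cS(h)$ be the average loss on a sample $\cS$ of size $N$, which is i.i.d.\ except in Sect.~\ref{s33}. The generalization gap is
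\[
\Delta=\sup_{h\in\cH_p}\big(L_\cD(h)-L_\cS(h)\big).
\]

Let $c$ bound $|\Phi(a,y)|$ for $|a|\le BDr$. Theorem~1 of \citet{YH} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{YH}
\Delta\le\frac{2\rho BD\sqrt{R_1+R_2}}{\sqrt N}+c\sqrt{\frac{2\ln(2/\delta)}N}.
\end{equation}
Their proof fixes $\Z$ before averaging over the Rademacher signs, although the maximizing $\Z$ depends on those signs. The statement itself fails.

\begin{example}\label{ex}
Let $m=n=4096$, $N=13$ and $\X=\diag(s_1,\dots,s_n)$, where $s_1,\dots,s_n,y$ are independent uniform signs. Take $B=1$, $D=1/\sqrt2$ and $\Phi(a,y)=-ya$, so that $R_1=R_2=\rho=c=1$. The choice $\w=(\mathbf e_j+\mathbf e_{m+j})/\sqrt2$, $\Z=\pm D\mathbf e_j\mathbf e_j^\top$ gives $h(\X)=\pm s_j$ and $L_\cD(h)=0$. With probability $1-(1-2^{-12})^{4096}>0.63$, some product $ys_j$ is constant on the sample, and then $\Delta\ge1$. For $\delta=0.6$ the right side of \eqref{YH} is less than $0.99$.
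\end{example}

Known tools give a valid replacement. Rows and columns can be treated as overlapping groups \citep{MP}, or the effective-dimension inequalities of \citet{Minsker} and \citet{Tropp} can be applied to the matrix $\A(\X)$ below. After symmetrization and contraction, the second route gives the leading term
\begin{equation}\label{known}
2\rho BD\sqrt{\frac{2(R_1+R_2)\ln k}{N}}
\end{equation}
for large $k$. We know of no better worst-case bound in the literature, and we use \eqref{known} as the benchmark.

\subsection{The MDSMM Norm}

The linear map $\Z\mapsto\mathbf d_2(\X,\Z)$ has an $(m+n)\times mn$ matrix $\A(\X)$, whose column $(i,j)$ is $x_{ij}(\mathbf e_i+\mathbf e_{m+j})$. Put $\md{\X}=\|\A(\X)\|_2$. Every $h\in\cH_p$ is linear in $\X$, and $\sup_{h\in\cH_p}h(\X)=BD\md{\X}$. Moreover,
\begin{equation}\label{norm}
\Big(\frac1m+\frac1n\Big)\|\X\|^2\le\md{\X}^2\le\|\X\circ\X\|_1+\|\X\circ\X\|_\infty\le2\|\X\|^2 .
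\end{equation}
The first inequality follows by taking $\Z=\X/\|\X\|$. The second is the Cauchy--Schwarz inequality applied to each entry of $\mathbf d_2$.

\section{Generalization Bounds}\label{s3}

We give a worst-case bound, two refinements based on second moments, and an extension to dependent samples. They involve the constants
\[
\kappa_N=\Big(1-\frac{N^Ne^{-N}}{N!}\Big)^{-1}\le\Big(1-\frac1{\sqrt{2\pi N}}\Big)^{-1},
\qquad c_0=\frac{|\Phi(0,1)-\Phi(0,-1)|}2 .
\]
Note that $c_0\le c$, and that $c_0=0$ for every loss that depends only on the margin $ya$.

\subsection{Generalization Bounds for I.I.D. Processes}

The following is our main upper bound.

\begin{theorem}\label{main}
Suppose that $\cD$ satisfies \eqref{data} and that $\Phi$ is $\rho$-Lipschitz. Let $N_0=k(m+n)/\ln(2k)$, and choose $\gamma$ and $\omega$ in one of the following ways:
\begin{enumerate}
\item[(i)] $\gamma=\omega=1$, if $\Phi$ is monotone;
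\item[(ii)] $\gamma=\sqrt2$ and $\omega=1$, for any $\Phi$;
\item[(iii)] $\gamma=1+4/\omega$ and $\omega=(N/N_0)^{1/4}$, for any $\Phi$, if $N\ge N_0$.
\end{enumerate}
Define
\[
\varepsilon_N(t)=\kappa_N\,\rho BD\sqrt{R_1+R_2}\,\Big(\gamma\sqrt{\frac{2t}N}+\frac{\omega t}{3N}\Big).
\]
Then $\E\Delta\le\varepsilon_N(\ln(2k))$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\forall\,h\in\cH_p,\quad L_\cD(h)\le L_\cS(h)+\varepsilon_N\Big(\ln\frac{4k}\delta\Big)+c_0\sqrt{\frac{2\ln(2/\delta)}N}.
\]
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{aA}.
\end{proof}

The factor 2 of \eqref{known} thus becomes $1$ in case (i) and $\sqrt2$ in case (ii), and it tends to $1$ in case (iii). Since $N_0\le2mn/\ln(2k)$, for large $k$ case (iii) is already effective with fewer examples than matrix entries.

\subsection{Generalization Bounds with Second Moments}

Example~\ref{ex} works because each row varies in a single direction. The logarithm disappears when the variance of every row and column is spread over many directions.

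Let $\bar\X$ be the matrix with entries $(\E x_{ij}^2)^{1/2}$, assumed nonzero, and put
\[
v=\md{\bar\X}^2,\qquad \bar k=\frac{2\E\|\X\|^2}{v},\qquad \bar r^2=\|\bar\X\circ\bar\X\|_1+\|\bar\X\circ\bar\X\|_\infty .
\]
Then $v\le\bar r^2\le R_1+R_2$ and $\bar k\ge1$. Let $\sigma^2$ be the largest value of $\E\langle\mathbf u,\mathbf x\rangle^2$, where $\mathbf x$ is a row or column of $\X$ and $\mathbf u$ is a unit vector.

\begin{theorem}\label{second}
Suppose that $\cD$ satisfies \eqref{data}. Let $\gamma=1$ if $\Phi$ is monotone and $\gamma=\sqrt2$ otherwise. For either choice of $Q$ below, with probability at least $1-\delta$,
\[
\Delta\le\kappa_N\,\rho BD\,Q+c_0\sqrt{\frac{2\ln(2/\delta)}N}.
\]
\begin{enumerate}
\item[(a)] $\displaystyle Q=\gamma\sqrt{\frac{2vt}N}+\frac{rt}{3N}$, where $t=\ln(4\bar k/\delta)$.
\item[(b)] $\displaystyle Q=\frac{\gamma(\bar r+2\sigma\sqrt t)}{\sqrt N}+\frac{3\sqrt{\gamma r\bar rt}}{N^{3/4}}+\frac{rt}{2N}$, where $t=\ln(2(m+n+1)/\delta)$.
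\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{aB}.
\end{proof}

The split into a strong and a weak parameter in (b) follows \citet{MPR}. If $\sigma^2t=o(\bar r^2)$ and $rt=o(\bar r\sqrt N)$, then for monotone losses the complexity term is $(1+o(1))\rho BD\bar r/\sqrt N$. This is asymptotically at most half of the term claimed in \eqref{YH}. Remark~\ref{rem} shows that the constant $1$ is optimal. The next result shows that monotonicity cannot be dropped here.

\begin{proposition}\label{nonmon}
Theorem~\ref{second}(b) is false with $\gamma=1$ for some $1$-Lipschitz loss.
\end{proposition}

\begin{proof}
The proof is given in Appendix~\ref{aC}.
\end{proof}

\subsection{Generalization Bounds for Stationary $\beta$-mixing Processes}\label{s33}

Theorem~2 of \citet{YH} uses the same Rademacher estimate as \eqref{YH}. It can be replaced by the following.

\begin{corollary}
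Let $\cS$ come from a stationary process with mixing coefficients $\beta(\cdot)$ and with marginal $\cD$ satisfying \eqref{data}. Let $N=2\mu a$ with positive integers $\mu,a$, and suppose that $\delta'=\delta-2(\mu-1)\beta(a)>0$. Then, with probability at least $1-\delta$,
\[
\Delta\le\varepsilon_\mu\Big(\ln\frac{8k}{\delta'}\Big)+c_0\sqrt{\frac{2\ln(4/\delta')}\mu}.
\]
\end{corollary}

\begin{proof}
Cut $\cS$ into $2\mu$ blocks of length $a$. The law of the odd blocks is within total variation distance $(\mu-1)\beta(a)$ of that of independent blocks \citep{Yu}. For independent blocks, the gap is at most the average of the gaps of $a$ i.i.d.\ samples of size $\mu$. Appendix~\ref{aA} bounds the exponential moments of both terms in \eqref{split}, and by Jensen's inequality these bounds survive averaging. So the bound of Theorem~\ref{main} applies, with sample size $\mu$ and confidence parameter $\delta'/2$. The even blocks are treated in the same way, and a union bound finishes the proof.
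\end{proof}

\section{Lower Bounds}\label{s4}

Put $\Lambda=BD\sqrt{R_1+R_2}$. Let $\mathcal G_{\rm Lip}$ be the supremum of $\E\Delta$ over all distributions satisfying \eqref{data} and all $\rho$-Lipschitz losses. Let $\mathcal G_{\rm mon}$ be the same supremum over monotone losses. For the hinge loss $\Phi(a,y)=\rho[\Lambda-ya]_+$, define the minimax excess risk
\[
\mathcal M=\inf_{\hat g}\sup_{\cD}\Big(\E L_\cD(\hat g)-\min_{h\in\cH_p}L_\cD(h)\Big).
\]
The infimum is over all learning algorithms. They may be randomized and may output any real function of $\X$. The expected excess risk of an empirical risk minimizer over $\cH_p$ is at most $\E\Delta$, so $\mathcal M\le\mathcal G_{\rm mon}\le\mathcal G_{\rm Lip}$.

\begin{theorem}\label{lower}
(a) For all parameters satisfying \eqref{normal},
\[
\mathcal M\ge\frac{\rho\Lambda}5\min\Big\{1,\sqrt{\frac{\ln(1+k/32)}N}\Big\}.
\]
(b) Along any sequence of such parameters with $k\to\infty$ and $(\ln k)/N\to0$,
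\[
\mathcal M\ge(1-o(1))\,\rho\Lambda\sqrt{\frac{2\ln k}N}.
\]
\end{theorem}

\begin{proof}
We embed the standard problem of finding one biased coordinate among $d$. The constant $\sqrt{2\ln d}$ is familiar from prediction with expert advice \citep{CBL}.

By transposition, assume $R_1\le R_2$. Let $p\ge1$ be an integer and $q=\lceil pR_2/R_1\rceil\le2pR_2/R_1$. Let $d$ be a positive integer such that either $d\le k/(4p)$ or $d=p=1$. In both cases \eqref{normal} gives
\[
dpR_2\le R^2,\qquad dp\le m,\qquad dq\le n.
\]
Choose $d$ blocks of size $p\times q$ with disjoint rows and disjoint columns. For $s\in\{\pm1\}^d$, let $\X_s$ equal $s_j\sqrt{R_2/q}$ on block $j$ and zero elsewhere. Its nonzero rows have squared norm $R_2$, and its nonzero columns have squared norm $pR_2/q\in[\alpha^2R_1,R_1]$, where $\alpha^2=p/(p+1)$. So $\X_s$ satisfies \eqref{data}. By the first inequality in \eqref{norm}, applied to a $p\times q$ matrix, each block has $\md{\cdot}^2\ge R_2+pR_2/q\ge\alpha^2r^2$. Hence some $h_j\in\cH_p$, with $\Z$ supported on block $j$, satisfies $h_j(\X_s)=\alpha\Lambda s_j$.

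Let $\theta\in(0,1]$. Under $\cD_j^\pm$, let $s$ be uniform and $\E[y\mid s]=\pm\theta s_j$. The hypothesis $\pm h_j$ has risk $\rho\Lambda(1-\alpha\theta)$. Clipping the output $\hat g$ to $[-\Lambda,\Lambda]$ does not increase its risk, so assume it is clipped. Its risk is then $\rho\Lambda(1\mp\theta g_j)$, where $g_j=\E_s[s_j\hat g(\X_s)]/\Lambda$. Bessel's inequality gives $\sum_jg_j^2\le1$.

Let $\E_0$ refer to samples with $\theta=0$, and let $F_j^\pm=\prod_{i\le N}(1\pm\theta y_is_{ij})$ be the likelihood ratios. Averaging over the $2d$ distributions shows that the worst expected excess risk of $\hat g$ is at least
\begin{equation}\label{bayes}
\rho\Lambda\theta(\alpha-I),\qquad I=\frac1{2d}\sum_{j=1}^d\E_0\big[(F_j^+-F_j^-)g_j\big].
\end{equation}

For (a), note that
\[
\E_0(F_j^+-F_j^-)^2=2(1+\theta^2)^N-2(1-\theta^2)^N\le4\sinh(N\theta^2).
\]
The Cauchy--Schwarz inequality therefore gives $I^2\le(e^{N\theta^2}-1)/d$. Take $p=1$, $d=\max\{1,\lfloor k/4\rfloor\}\ge k/8$ and $\theta^2=\min\{1,\ln(1+d/4)/N\}$. Then $\alpha-I\ge1/\sqrt2-1/2>1/5$.

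For (b), fix $p$ and $\epsilon\in(0,1)$. Take $d=\lfloor k/(4p)\rfloor$, $\theta^2=2(1-\epsilon)(\ln d)/N$ and $T=d^{1-\epsilon/2}$. Split each term of $I$ according to whether $F_j^\pm>T$. On that event use $|g_j|\le1$. On its complement use Cauchy--Schwarz and $\E_0[(F_j^\pm)^2\mathbf 1\{F_j^\pm\le T\}]\le T$. This gives
\[
I\le\Pr\nolimits_{\cD_1^+}(F_1^+>T)+\sqrt{T/d}.
\]
Since $\theta\to0$, under $\cD_1^+$ the variable $\ln F_1^+$ has mean $(1-\epsilon+o(1))\ln d$ and variance $O(\ln d)$. Chebyshev's inequality yields $I\le o(1)$, uniformly over algorithms. Insert this in \eqref{bayes}, use $\ln d\sim\ln k$, and finally let $\epsilon\to0$ and $p\to\infty$.
\end{proof}

We combine Theorems~\ref{main} and~\ref{lower} with the trivial bound $\mathcal G_{\rm Lip}\le2\rho\Lambda$. In case (iii) of Theorem~\ref{main}, the second term of $\varepsilon_N(\ln(2k))$ is negligible for large $\omega$, because $\omega\sqrt{\ln(2k)/N}\le1/\omega$.

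\begin{corollary}\label{exact}
For all parameters, each of $\mathcal M$, $\mathcal G_{\rm mon}$ and $\mathcal G_{\rm Lip}$ is within absolute constant factors of $\rho\Lambda\min\{1,\sqrt{\ln(2k)/N}\}$. If $k\to\infty$ and $(\ln k)/N\to0$, then
\[
\mathcal M\sim\mathcal G_{\rm mon}\sim\rho BD\sqrt{\frac{2(R_1+R_2)\ln k}N}
\qquad\text{and}\qquad \mathcal G_{\rm Lip}\le(\sqrt2+o(1))\mathcal M .
\]
If also $N/N_0\to\infty$, then $\mathcal G_{\rm Lip}\sim\mathcal M$.
\end{corollary}

In particular, larger absolute constants cannot repair \eqref{YH}. Integrating such a tail bound for the hinge loss, where $c=2\rho\Lambda$, would give $\mathcal M=O(\rho\Lambda/\sqrt N)$.

Ye and Han compared MDSMM with SVM through upper bounds. We can now compare the worst-case gaps themselves. Let $\mathcal G'_{\rm mon}$ be defined like $\mathcal G_{\rm mon}$ for the SVM class $\{\X\mapsto\langle\mathbf W,\X\rangle:\|\mathbf W\|\le B'\}$.

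\begin{corollary}\label{svm}
We have $\mathcal G'_{\rm mon}\le\kappa_N\rho B'R/\sqrt N$. If $k\to\infty$ and $(\ln k)/N\to0$, then $\mathcal G'_{\rm mon}\sim\rho B'R/\sqrt N$ and
\[
\frac{\mathcal G_{\rm mon}}{\mathcal G'_{\rm mon}}\sim\frac{2BD}{B'}\sqrt{\frac{\ln k}k}.
\]
\end{corollary}

\begin{proof}
The upper bound is case (i) of Lemma~\ref{compare}, in which $\E\|\M\|^2\le NR^2$. For the lower bound, let the entries of $\X$ be independent and uniform on $\{\pm R/\sqrt{mn}\}$. This satisfies \eqref{data} by \eqref{normal}. Let $y$ be independent of $\X$ and $\Phi(a,y)=-\rho ya$. The gap is $\rho B'\|\mathbf U\|$, where $\mathbf U=N^{-1}\sum_iy_i\X_i$. The variable $N\|\mathbf U\|^2/R^2$ has mean $1$ and variance at most $2/(mn)\to0$. Hence $\E\|\mathbf U\|\sim R/\sqrt N$, and Corollary~\ref{exact} gives the ratio.
\end{proof}

\begin{remark}\label{rem}
For the distribution in this proof, $\bar r^2=R^2(1/m+1/n)$ and $\sigma^2=\bar r^2/(m+n)$. By \eqref{norm}, $\Delta=\rho BD\md{\mathbf U}\ge(1-o(1))\rho BD\bar r/\sqrt N$ with probability tending to one as $mn\to\infty$. So the leading constant of Theorem~\ref{second}(b) is optimal for monotone losses.
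\end{remark}

\section{Concluding Remarks}\label{s5}

We have replaced the main theorem of \citet{YH} by a bound whose order is optimal for all parameters. When $1\ll\ln k\ll N$, its leading constant is optimal for monotone losses, and for all Lipschitz losses if also $N\gg N_0$. The lower bound applies to every learning algorithm.

For non-monotone losses with $\ln k\ll N=O(N_0)$, we have determined the leading constant only within a factor $\sqrt2$. Proposition~\ref{nonmon} shows that such losses can be strictly worse under second-moment constraints. We do not know whether this also happens for $\mathcal G_{\rm Lip}$.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{main}}\label{aA}

We begin with some notation. Let
\[
\psi(u)=\frac{e^u-1-u}{u^2}=\int_0^1(1-s)e^{us}\,ds.
\]
This function is increasing and convex, with $\psi(0)=1/2$ and $\psi(u)\le1/(2-2u/3)$ on $[0,3)$. We use the standard sub-gamma estimates \citep[Sects.~2.4--2.5]{BLM}. If $C\ge1$ and $\E e^{\lambda U}\le C\exp(\lambda a+V\lambda^2\psi(b\lambda))$ for all $\lambda>0$, then
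\begin{equation}\label{gamma}
\E U\le a+\sqrt{2V\ln C}+\frac{b\ln C}3,\qquad
\Pr\Big(U>a+\sqrt{2Vt}+\frac{bt}3\Big)\le Ce^{-t}.
\end{equation}

Let $\Gamma/N$ be the gap for the centered loss $\Phi(a,y)-\Phi(0,y)$. Then
\begin{equation}\label{split}
\Delta=\frac\Gamma N+\Big(\E\Phi(0,y)-\frac1N\sum_{(\X,y)\in\cS}\Phi(0,y)\Big).
\end{equation}
The second term has mean zero, and Hoeffding's lemma bounds its moment generating function by $\exp(\lambda^2c_0^2/(2N))$. It therefore exceeds $c_0\sqrt{2\ln(2/\delta)/N}$ with probability at most $\delta/2$. It remains to bound $\E e^{\lambda\Gamma}$.

We may assume that $\cD$ has finite support. Indeed, round the entries of $\X$ towards zero on a grid. This preserves \eqref{data}. As the mesh tends to zero, $\Gamma$ converges uniformly and all second moments converge, so the bounds on $\E\Gamma$ and $\E e^{\lambda\Gamma}$ pass to the limit.

From now on, $(\X_i,y_i)$ denote the atoms of $\cD$. Let $p_i$ be their probabilities and $K_i$ their multiplicities in $\cS$. Then
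\[
\Gamma=\rho\sup_h\sum_i(K_i-Np_i)\,\phi_i(h(\X_i)),\qquad
\phi_i(a)=\frac{\Phi(0,y_i)-\Phi(a,y_i)}\rho .
\]
Each $\phi_i$ is $1$-Lipschitz and vanishes at $0$. In case (i), whenever $\phi_i$ is nonincreasing we replace $\X_i$ by $-\X_i$ and $\phi_i(a)$ by $\phi_i(-a)$. This changes neither $\Gamma$ nor any norm or second moment. So almost everywhere $\phi_i'\in J$, where $J=[0,1]$ in case (i) and $J=[-1,1]$ in cases (ii) and (iii).

The first lemma is a contraction inequality that does not require symmetric multipliers. Its proof fixes the law of the maximizer and optimizes over couplings, an idea that goes back to Fernique; see \citet{vH}.

\begin{lemma}\label{contract}
Let $\phi$ be Lipschitz with $\phi(0)=0$. Let $\zeta,\xi,\Xi$ be integrable random variables such that $\zeta+\phi'(s)\xi\cx\Xi$ for almost every $s$. Then for every finite nonempty $T\subset\R^2$,
\[
\E\max_{(b,a)\in T}\big[b+\zeta a+\xi\phi(a)\big]\le\E\max_{(b,a)\in T}\big[b+\Xi a\big].
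\]
\end{lemma}

\begin{proof}
Let $(\hat b,\hat a)$ be a measurable maximizer on the left, and put $Y_s=\zeta+\phi'(s)\xi$. Only the law of $\Xi$ matters. On an enlarged probability space we may therefore take $\hat a$ and $\Xi$ to be nondecreasing functions of one uniform variable.

Let $E_s=\{\hat a>s\}$. If $0<\Pr(E_s)<1$, there is a $t$ such that $\Xi\ge t$ on $E_s$ and $\Xi\le t$ off $E_s$, almost surely. Then
\[
\E[(Y_s-t)\mathbf 1_{E_s}]\le\E[Y_s-t]_+\le\E[\Xi-t]_+=\E[(\Xi-t)\mathbf 1_{E_s}].
\]
Hence $\E[Y_s\mathbf 1_{E_s}]\le\E[\Xi\mathbf 1_{E_s}]$. This also holds when $\Pr(E_s)\in\{0,1\}$, because $\E Y_s=\E\Xi$. Now
\[
\zeta\hat a+\xi\phi(\hat a)=\int_\R Y_s\big(\mathbf 1_{E_s}-\mathbf 1\{s<0\}\big)\,ds,
\]
and the same integral with $\Xi$ in place of $Y_s$ equals $\Xi\hat a$. Fubini's theorem gives $\E[\zeta\hat a+\xi\phi(\hat a)]\le\E[\Xi\hat a]$. Adding $\E\hat b$ to both sides proves the lemma.
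\end{proof}

For $\nu\ge0$, let $\xi^{(\nu)}$ be a Poisson variable of mean $\nu$, minus $\nu$. We define $\zeta$ and $\eta^{(\nu)}$ according to the case of Theorem~\ref{main}, with all ingredients independent.
\begin{enumerate}
\item[(i)] $\zeta=0$, and $\eta^{(\nu)}$ is a copy of $\xi^{(\nu)}$. Put $\tau=1$.
\item[(ii)] $\zeta=0$, and $\eta^{(\nu)}$ is the difference of two copies of $\xi^{(\nu)}$. Put $\tau=2$.
\item[(iii)] $\zeta\sim\mathcal N(0,\omega^2)$, and $\eta^{(\nu)}$ is an $\mathcal N(0,\nu)$ variable plus $\omega$ times the difference of two Poisson variables of mean $2\nu/\omega^3$. Put $\tau=1+4/\omega$.
\end{enumerate}
The Poisson and Gaussian moment generating functions give, in each case,
\begin{equation}\label{cgf}
\ln\E e^{u\eta^{(\nu)}}\le\tau\nu u^2\psi(\omega|u|)\qquad(u\in\R).
\end{equation}

\begin{lemma}\label{order}
In each case, $\zeta+u\xi^{(\nu)}\cx\zeta+\eta^{(\nu)}$ for all $u\in J$.
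\end{lemma}

\begin{proof}
By convexity in $u$, it suffices to treat the endpoints of $J$. Cases (i) and (ii) then follow from Jensen's inequality.

In case (iii), fix $t$ and let $f(x)=\E[x+\zeta-t]_+$. This function is smooth with bounded derivatives, and $g=f''$ is the density of $\mathcal N(t,\omega^2)$. As $\nu$ varies, $\pm\xi^{(\nu)}$ and $\eta^{(\nu)}$ are the marginals of L\'evy processes. By Taylor's formula, their generators act on $f$ as
\[
\mathcal L_\pm f(x)=\int_0^1(1-s)g(x\pm s)\,ds,\qquad
\mathcal Lf(x)=\frac{g(x)}2+\frac2{\omega^3}\int_{-\omega}^\omega(\omega-|s|)g(x+s)\,ds .
\]
Put $z=|x-t|/\omega^2$. We have $g(x+s)\le g(x)e^{z|s|}$ for all $s$. On at least one of the intervals $[0,\omega]$ and $[-\omega,0]$, we also have $g(x+s)\ge g(x)e^{z|s|-1/2}$. Since $\omega\ge1$, $\psi$ is convex and $2e^{-1/2}>1$,
\[
\frac{\mathcal L_\pm f(x)}{g(x)}\le\psi(z)\le\frac12+\frac{\psi(\omega z)}\omega\le\frac12+\frac{2e^{-1/2}\psi(\omega z)}\omega\le\frac{\mathcal Lf(x)}{g(x)}.
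\]
For $0\le s\le\nu$, let $W_s=\pm\xi^{(\nu-s)}+\eta^{(s)}$ with independent summands. Then $\frac d{ds}\E f(W_s)=\E(\mathcal Lf-\mathcal L_\pm f)(W_s)\ge0$. Comparing $s=0$ with $s=\nu$ gives $\E[\zeta\pm\xi^{(\nu)}-t]_+\le\E[\zeta+\eta^{(\nu)}-t]_+$. Both variables have mean zero, so the lemma follows.
\end{proof}

Let the $\eta_i$ be independent with the laws of $\eta^{(Np_i)}$. Put $\G=0$ in cases (i) and (ii). In case (iii), let $\G$ be an independent $m\times n$ matrix with i.i.d.\ $\mathcal N(0,\omega^2R^2)$ entries. Define
\[
\M=\sum_i\eta_i\X_i .
\]
The next lemma takes the place of symmetrization and contraction. Its first step is a quantitative form of classical Poissonization \citep[Chap.~3.5]{VW}.

\begin{lemma}\label{compare}
Let $\Gamma$ be defined from any bounded class $\cH$ of linear functionals with $0\in\cH$, and let $\Gamma'=\kappa_N\rho\sup_{h\in\cH}h(\G+\M)$. Then $\E\Gamma\le\E\Gamma'$, and $\E e^{\lambda\Gamma}\le\E e^{\lambda\Gamma'}$ for all $\lambda>0$.
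\end{lemma}

\begin{proof}
By scaling, separability and monotone convergence, we may assume that $\rho=1$ and that $\cH$ is finite.

Extend $\cS$ to an infinite i.i.d.\ sequence. Let $N'$ be an independent Poisson variable of mean $N$, and let $P_i$ be the multiplicity of atom $i$ among the first $N'$ terms. The variables $\xi_i=P_i-Np_i$ are independent, with the laws of $\xi^{(Np_i)}$. Writing $K=(K_i)_i$, exchangeability gives
\[
\E[P_i-N'p_i\mid K,N']=\frac{\min\{N,N'\}}N\,(K_i-Np_i).
\]
A telescoping sum gives $\E[N-N']_+=N\Pr(N'=N)$, so $\E\min\{N,N'\}=N/\kappa_N$. Hence $K_i-Np_i=\kappa_N\E[\xi_i\mid K]$. Take $\G$ independent of all these variables. For any function $b:\cH\to\R$, Jensen's inequality gives
\begin{equation}\label{jensen}
\E\max_h\Big[b(h)+\sum_i(K_i-Np_i)\phi_i(h(\X_i))\Big]
\le\E\max_h\Big[b(h)+\kappa_N\Big(h(\G)+\sum_i\xi_i\phi_i(h(\X_i))\Big)\Big].
\end{equation}

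We now replace the terms $\xi_i\phi_i(h(\X_i))$ by $\eta_ih(\X_i)$, one at a time. At step $i$, represent $\G$ in law as $\G_i+\zeta\X_i$ with $\G_i$ and $\zeta$ independent. This is trivial in cases (i) and (ii). In case (iii) it is possible because $\|\X_i\|\le R$, so the covariance of $\G$ dominates that of $\zeta\X_i$.

Condition on $\G_i$ and on all multipliers with index other than $i$. Lemmas~\ref{contract} and~\ref{order}, with $a=h(\X_i)$ and $\Xi=\zeta+\eta_i$, show that the replacement does not decrease the expectation. After the replacement, $\G_i+\zeta\X_i$ again has the law of $\G$ and is independent of the multipliers. So the same Gaussian matrix serves at every step. The right side of \eqref{jensen} is therefore at most $\E\max_h[b(h)+\kappa_Nh(\G+\M)]$.

For $t\in\R$, take $b(0)=[-t]_+$ and $b(h)=-t$ for $h\ne0$. We obtain $\E[\Gamma-t]_+\le\E[\Gamma'-t]_+$. The choice $t=0$ gives the first claim. The second follows from $e^{\lambda x}=\lambda^2\int_\R e^{\lambda t}[x-t]_+\,dt$.
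\end{proof}

We bound $\md{\M}$ by the effective-dimension method of \citet{Minsker} and \citet{Tropp}. Let
\[
\mathbf H(\X)=\begin{pmatrix}0&\A(\X)\\\A(\X)^\top&0\end{pmatrix},\qquad
\mathbf V=\sum_ip_i\mathbf H(\X_i)^2 .
\]
The spectrum of $\mathbf H(\X)$ is symmetric about zero, and its largest element is $\md{\X}$. Also $\tr\mathbf V=4\E\|\X\|^2$.

\begin{lemma}\label{matrix}
Suppose that $\|\mathbf V\|_2\le v'$ and $\tr\mathbf V\le Cv'$, where $v'>0$ and $C\ge2$. Then for all $\lambda>0$,
\[
\E e^{\lambda\md{\M}}\le C\exp\big(\tau Nv'\lambda^2\psi(\omega r\lambda)\big).
\]
\end{lemma}

\begin{proof}
For independent random symmetric matrices $\mathbf Y_i$, Lemma~3.5.1 of \citet{Tropp} states that $\E\tr\exp(\sum_i\mathbf Y_i)\le\tr\exp(\sum_i\ln\E e^{\mathbf Y_i})$. Take $\mathbf Y_i=\lambda\eta_i\mathbf H(\X_i)$ and put $s=\tau N\lambda^2\psi(\omega r\lambda)$. The eigenvalues of $\mathbf H(\X_i)$ lie in $[-r,r]$ by \eqref{norm}. So \eqref{cgf} gives $\sum_i\ln\E e^{\mathbf Y_i}\preceq s\mathbf V$. Since $\tr\exp$ is monotone,
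\[
\E e^{\lambda\md{\M}}-2\le\E\tr\big(e^{\lambda\mathbf H(\M)}-\mathbf I\big)\le\tr\big(e^{s\mathbf V}-\mathbf I\big)\le\frac{\tr\mathbf V}{v'}\big(e^{sv'}-1\big).
\]
The first inequality holds because each pair of eigenvalues $\pm x$ contributes $e^{\lambda x}+e^{-\lambda x}-2\ge0$. The last follows from the convexity of $x\mapsto e^{sx}-1$ on $[0,v']$. Finally, $2+C(e^{sv'}-1)\le Ce^{sv'}$.
\end{proof}

We can now finish the proof. For the class $\cH_p$ we have $\Gamma'=\kappa_N\rho BD\md{\G+\M}$. Lemma~\ref{matrix} applies with $v'=r^2$ and $C=4R^2/r^2=2k$. In cases (i) and (ii), $\G=0$ and $\tau=\gamma^2$. The theorem then follows from Lemma~\ref{compare}, \eqref{gamma} and \eqref{split}.

In case (iii), use $\md{\G+\M}\le\md{\G}+\md{\M}$ and independence. By \eqref{norm}, $\md{\G}$ is at most the largest row norm plus the largest column norm. Gaussian concentration \citep[Theorem~5.5]{BLM} and the usual bound on the maximum of sub-Gaussian variables give
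\[
\E\md{\G}\le\omega R\big(\sqrt n+\sqrt{2\ln m}+\sqrt m+\sqrt{2\ln n}\big)\le\omega R\sqrt{8(m+n)}=\frac{2r}\omega\sqrt{N\ln(2k)}=:a .
\]
The norm $\md{\cdot}$ is $\sqrt2$-Lipschitz, so Gaussian concentration also gives $\E e^{\lambda\md{\G}}\le\exp(\lambda a+\lambda^2\omega^2R^2)$. Since $k\le N_0=N/\omega^4$, we have $2\omega^2R^2=\omega^2kr^2\le Nr^2/\omega$. Therefore
\[
\E e^{\lambda\md{\G+\M}}\le2k\exp\Big(\lambda a+\Big(1+\frac5\omega\Big)Nr^2\lambda^2\psi(\omega r\lambda)\Big).
\]
For $t\ge\ln(2k)$,
\[
a+r\sqrt{2(1+5/\omega)Nt}\le\Big(\frac{\sqrt2}\omega+1+\frac5{2\omega}\Big)r\sqrt{2Nt}\le\gamma r\sqrt{2Nt}.
\]
Lemma~\ref{compare}, \eqref{gamma} and \eqref{split} again give the result. \qed

\section{Proof of Theorem~\ref{second}}\label{aB}

We use cases (i) and (ii) of Appendix~\ref{aA}, in which $\G=0$, $\omega=1$ and $\tau=\gamma^2$. By Lemma~\ref{compare}, \eqref{gamma} and \eqref{split}, it suffices to bound $\E e^{\lambda\md{\M}}$.

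(a) The matrix $\mathbf V$ is block diagonal. Its first block is $\E\A(\X)\A(\X)^\top=\A(\bar\X)\A(\bar\X)^\top$. Its second block is $\E\A(\X)^\top\A(\X)$. By Cauchy--Schwarz, the entries of the second block are bounded in absolute value by those of the nonnegative matrix $\A(\bar\X)^\top\A(\bar\X)$. So both blocks have spectral norm at most $v$. Apply Lemma~\ref{matrix} with $v'=v$ and $C=2\bar k$.

(b) We use the inequality of \citet[Theorem~2.3]{Bousquet} in the following form. Let $\mathbf s$ be a sum of i.i.d.\ centered random vectors of norm at most $b$, with $\E\langle\mathbf u,\mathbf s\rangle^2\le V_0$ for all unit vectors $\mathbf u$. Then
\[
\ln\E e^{\lambda(\|\mathbf s\|-\E\|\mathbf s\|)}\le(V_0+2b\,\E\|\mathbf s\|)\,\lambda^2\psi(b\lambda)\qquad(\lambda>0).
\]

Put $a_1^2=\tau N\|\bar\X\circ\bar\X\|_1$, $a_2^2=\tau N\|\bar\X\circ\bar\X\|_\infty$ and $a=(a_1^2+a_2^2)^{1/2}=\gamma\bar r\sqrt N$. A row $\mathbf m$ of $\M$ is a centered compound Poisson vector of intensity $\tau N$. Its jumps $\mathbf x_j$ are distributed, up to sign, as the corresponding row of $\X$. Hence $\mathbf m$ is the limit in law, as $q\to\infty$, of
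\[
\mathbf s_q=\sum_{j\le q}\big(\epsilon_j\mathbf x_j-\E[\epsilon_j\mathbf x_j]\big),
\]
where the $\epsilon_j$ are independent Bernoulli variables of mean $\tau N/q$. For $\mathbf s_q$ we may take $b=r(1+\tau N/q)$ and $V_0=\tau N\sigma^2$, and we have $\E\|\mathbf s_q\|\le a_2$. Fatou's lemma gives
\[
\ln\E e^{\lambda(\|\mathbf m\|-a_2)}\le V\lambda^2\psi(r\lambda),\qquad V=\tau N\sigma^2+2ra .
\]
The same holds for each column, with $a_1$ in place of $a_2$.

Let $T$ be the maximum of zero and these $m+n$ deviations. By \eqref{norm} and the triangle inequality in $\R^2$, $\md{\M}\le a+\sqrt2\,T$. Thus
\[
\E e^{\lambda\md{\M}}\le(m+n+1)\exp\big(\lambda a+2V\lambda^2\psi(\sqrt2\,r\lambda)\big).
\]
The resulting threshold in \eqref{gamma} is $a+2\sqrt{Vt}+\sqrt2\,rt/3$, which is at most $NQ$. \qed

\section{Proof of Proposition~\ref{nonmon}}\label{aC}

Let $\nu=1/32$, and let $K,K'$ be independent Poisson variables of mean $\nu$. Put $U=K+2K'$. Let $V=U$ if $K+K'\le1$, and $V=-U$ otherwise. Then $\mu:=\E V=3\nu(2e^{-2\nu}-1)$, and
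\[
\operatorname{Var}V=5\nu+36\nu^2e^{-2\nu}(1-e^{-2\nu})<s^2:=5\nu+72\nu^3e^{-2\nu}.
\]
Let $\phi(x)=\min\{|x|,2-x\}$. We have $\phi(V)=U$, except that $\phi(V)=U-2$ when $(K,K')=(0,1)$. Therefore
\begin{equation}\label{gain}
g:=\E\big[(K-\nu)\phi(V)+2(K'-\nu)|V|\big]=5\nu+2\nu^2e^{-2\nu}>\frac{s^2+5\nu}2\ge s\sqrt{5\nu}.
\end{equation}
Define a $1$-Lipschitz loss by $\Phi(a,1)=-\phi(a+\mu)$ and $\Phi(a,-1)=-|a+2\mu|$.

Let $m=1$, let $n$ tend to infinity through powers of two, and put $N=2\nu n$, $B=1$ and $D=s\sqrt n$. Let $\mathbf u_1,\dots,\mathbf u_n$ be the normalized rows of a Hadamard matrix. Let $\cD$ be uniform on the $2n$ points $(\mathbf u_j,1)$ and $(2\mathbf u_j,-1)$. Then $\bar r^2\to5/2$, $r^2\to4$ and $\sigma^2=5/(2n)$. For fixed $\delta$, the bound of Theorem~\ref{second}(b) with $\gamma=1$, multiplied by $N/n$, tends to $s\sqrt{5\nu}$.

Let $K_j,K_j'$ be the multiplicities of $(\mathbf u_j,1)$ and $(2\mathbf u_j,-1)$ in $\cS$, and define $V_j$ from them as above. Take $\w=\mathbf e_1$ and $\Z=\sum_j(V_j-\mu)\mathbf u_j$, so that $h(\X)=\langle\Z,\X\rangle$. Then
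\[
\frac Nn\big(L_\cD(h)-L_\cS(h)\big)=\frac1n\sum_j\big[(K_j-\nu)\phi(V_j)+2(K_j'-\nu)|V_j|\big].
\]
The pairs $(K_j,K_j')$ are exchangeable. The four variables $K_1,K_1',K_2,K_2'$ converge in law to independent Poisson variables of mean $\nu$, and their moments stay bounded. By Chebyshev's inequality, the average above tends to $g$ and $\|\Z\|^2/n$ tends to $\operatorname{Var}V<s^2$, both in probability. So with probability tending to one, $h$ belongs to $\cH_p$ and, by \eqref{gain}, violates the bound. \qed

\end{document}
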